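# Important facets of mixed-integer master polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Gomory's shooting experiment on the master cyclic group polyhedron of order $n$ with $m$ continuous variables of each sign, as $n\to\infty$ and the right-hand side tends to a limit in $(0,1)$. The probability of hitting the Gomory mixed-integer cut tends to $0$ if $m/\sqrt n\to0$, and to $1$ if $m/\sqrt n\to\infty$. No other facet keeps a positive share of the shots, for any $m$. If $m$ is at least of order $\sqrt n$, neither does any polynomial-size family of other facets. When $m/\sqrt n$ has a finite positive limit, the interpolation of the facet hit converges in distribution to a random facet of the Gomory–Johnson infinite group problem. Almost surely, this facet has two slopes outside a closed set of Hausdorff dimension at most $1/2$, and it is either the Gomory function or has a Cantor set of breakpoints.

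## 1 Introduction

For integers $0<r<n$ and $m\ge0$, consider the mixed-integer master polyhedron

$$P(n,r,m)=conv\Big\{(w,v^+,v^-)\in \mathbb Z_+^{n-1}\times \mathbb R_+^m\times \mathbb R_+^m:\ \sum_{i=1}^{n-1}\frac in w_i+\sum_{j=1}^m(v_j^+-v_j^-)\equiv \frac rn \pmod 1\Big\}.$$

The case $m=0$ is due to Gomory [13], and the case $m=1$ to Gomory and Johnson [14]. Larger values of $m$ model a tableau row with many continuous variables, each scaled to have coefficient $\pm1$. Interpolating the coefficients of a facet gives a *template function*, which generates cuts for arbitrary rows.

To choose among the exponentially many facets, Gomory, Johnson and Evans [16] used the *shooting experiment*. A ray leaves the origin in a uniformly random non-negative direction, and the importance of a facet is the probability that the ray enters the polyhedron through it. In small groups with $m=0$, most of the heavily hit facets come from mixed-integer rounding (MIR) and have few slopes [10, 16, 19]. Dash and Günlük [10] carried the experiment to $n=200$. The share of the MIR based facets was $30\%$ for $P(42,1,0)$, but only $0.5\%$ for $P(200,1,0)$. The groups arising from tableau rows are far larger. This raises two questions: which facets stay important as $n$ grows, and what do the remaining shots hit?

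We answer both questions when $m$ is at least of order $\sqrt n$, and the first for every $m$. Throughout, $r$ and $m$ depend on $n$, and

$$r/n\to b\in(0,1),\qquad \sqrt{\tfrac{2}{\pi-2}}\;\frac m{\sqrt n}\to\lambda\in[0,\infty].\tag{1}$$

Our main results, Theorems 15 and 17, say the following.

- The Gomory mixed-integer cut (GMIC) has limiting hit probability $0$ if $\lambda=0$, and $1$ if $\lambda=\infty$. In between, the limit is given by a product formula. Every other facet has limiting hit probability $0$.
- If $\lambda>0$, any $n^{O(1)}$ facets other than the GMIC together absorb a vanishing share of the shots. This covers all the other scaled MIR and scaled two-step MIR facets of [10].
- If $0<\lambda<\infty$, the template function of the facet hit converges in distribution to a random facet $H$ of the infinite group problem. The GMIC is the only atom of this distribution.
- Almost surely $H$ has only two slopes, yet it is not piecewise linear unless it is the GMIC.

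The last statement is an almost sure converse to the two-slope theorem of [14]. It also bears on the conjecture of Gomory and Johnson [15] that continuous facets are piecewise linear. Basu, Conforti, Cornuéjols and Zambelli [3] refuted the conjecture by a special construction. Under the limiting shooting distribution, almost every facet other than the GMIC is a counterexample.

It is well known that continuous variables favor the GMIC, which has the smallest possible coefficients on them. See [9] for a comparison with scaled MIR cuts, and [11] for a computational study based on the mixed-integer master polyhedron. The GMIC is also optimal for a volume criterion [4], although that criterion does not separate it from its scaled versions. The complexity of shooting is studied in [17], and the density of extreme functions in [6]. We know of no earlier limit theorem for shooting on $P(n,r,m)$ with continuous variables.

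The remainder of this section collects the results that we quote. Section 2 turns shooting into an optimization problem over functions and passes to the limit. Section 3 describes the optimal functions, and Section 4 returns to finite polyhedra.

### 1.1 Valid inequalities based on sub-additive functions

Functions named $g,h,p$ have period $1$, and $\|x\|$ is the distance from $x$ to $\mathbb Z$. For Lipschitz $g$, let $s_+(g)=\operatorname{ess\,sup}g'$ and $s_-(g)=\operatorname{ess\,sup}(-g')$. Both are convex in $g$.

**Definition 1** *For $b\in(0,1)$, a function $h$ is symmetric if $h(x)+h(b-x)=1$ for all $x$. The set $\mathcal M_b$ consists of the Lipschitz, symmetric, sub-additive functions $h$ with $h(0)=0$.*

These are the Lipschitz minimal valid functions of the infinite group problem [5, 14]. They take values in $[0,1]$: non-negativity follows from boundedness and $h(kx)\le kh(x)$. Sub-additivity also gives $s_\pm(h)=\lim_{u\downarrow0}h(\pm u)/u$. For a symmetric function, sub-additivity is equivalent to

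$$h(x)+h(y)+h(z)\ge1\quad\text{whenever } x+y+z\equiv b \pmod 1.\tag{2}$$

Each $h\in\mathcal M_b$ gives the valid inequality

$$\sum_jh(a_j)w_j+s_+(h)\sum_jv_j^++s_-(h)\sum_jv_j^-\ge1\tag{3}$$

for the row $\sum_j a_jw_j+\sum_j(v_j^+-v_j^-)\equiv b$, with $w$ integral and all variables non-negative. The GMIC comes from the member $f^b$ of $\mathcal M_b$ that is linear on $[0,b]$ and on $[b,1]$. Every $h\in\mathcal M_b$ has $s_+(h)\ge1/b$ and $s_-(h)\ge1/(1-b)$.

Let $\Gamma(n,r)$ be the polytope of non-negative vectors $\eta$, indexed modulo $n$, with $\eta_0=0$, $\eta_i+\eta_j\ge\eta_{i+j}$ and $\eta_i+\eta_{r-i}=1$. Let $h_\eta$ interpolate the values $h_\eta(i/n)=\eta_i$ linearly.

**Theorem 2** (Gomory [13], Gomory and Johnson [14]) *If $\eta\in\Gamma(n,r)$, then $h_\eta\in\mathcal M_{r/n}$, with $s_+(h_\eta)=n\eta_1$ and $s_-(h_\eta)=n\eta_{n-1}$. The non-trivial facets of $P(n,r,m)$ are the inequalities (3) given by $h_\eta$, where $\eta$ is a vertex of $\Gamma(n,r)$.*

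The case $m>1$ follows from $m=1$ by summing identical columns.

We also use the Facet Theorem ([15]; see [5, Theorem 2.12]). It says that a minimal valid function $h$ is a facet of the infinite group problem if no other minimal valid function is additive on every pair $(x,y)$ with $h(x)+h(y)=h(x+y)$. Here minimal valid functions are the sub-additive symmetric functions into $[0,1]$ that vanish on $\mathbb Z$; continuity is not assumed.

### 1.2 Properties of Brownian paths

Let $W$ be a standard Brownian motion on $[0,1]$. Besides textbook facts [20], we need the following.

**Theorem 3** *Almost surely:*

*(i) (Dvoretzky, Erdős and Kakutani [12]) There is no $x\in(0,1)$ with $W(u)\le W(x)\le W(v)$ for all $u<x<v$ near $x$.*

*(ii) (Balka and Peres [2]) Every set on which $W$ has finite variation has Hausdorff dimension at most $1/2$.*

*(iii) For every $c$ with $\min W<c<\max W$, the set $W^{-1}(c)$ has Hausdorff dimension $1/2$.*

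Part (iii) combines two results. Ray's theorem [20, Chapter 6] gives positive local time at all these levels. Perkins [21] shows that, at all levels simultaneously, local time is a constant multiple of the Hausdorff measure of the level set with gauge $(t\log\log(1/t))^{1/2}$.

## 2 The limit of the shooting experiment

### 2.1 Framework

An *instance* consists of $b\in(0,1)$, a bounded measurable function $F$ on $[0,1)$, extended periodically, and weights $\lambda_\pm\ge0$. Its objective is the convex functional

$$J(g)=-\int_0^1g'F+\lambda_+s_+(g)+\lambda_-s_-(g).$$

A *minimizer* is a function that minimizes $J$ over $\mathcal M_b$. If $g(0)=0$ and $G\in C^1[0,1]$, integration by parts gives

$$\Big|\int_0^1g'F\Big|\le\|g'\|_1\|F-G\|_\infty+\|g\|_\infty\|G'\|_1.\tag{4}$$

A shot can be generated with independent coordinates $d_i$ and $d_j^\pm$, each the absolute value of a standard normal variable. Their mean is $\mu=\sqrt{2/\pi}$ and their variance is $\sigma^2=1-2/\pi$. The facet hit is the almost surely unique one whose left-hand side is smallest at $d$. Define an instance, with objective $J_n$, by

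$$b_n=\frac rn,\qquad F_n(x)=\frac1{\sigma\sqrt n}\sum_{1\le i\le nx}(d_i-\mu),\qquad\lambda^n_\pm=\frac1{\sigma\sqrt n}\sum_{j=1}^md_j^\pm.\tag{5}$$

**Proposition 4** *The template function $h_n$ of the facet hit minimizes $J_n$ over all of $\mathcal M_{b_n}$.*

**Proof.** Every $\eta\in\Gamma(n,r)$ has $\sum_i\eta_i=n/2$, as noted in [10]. The left-hand side of its inequality at $d$ is therefore $\mu n/2+\sigma\sqrt n\,J_n(h_\eta)$. This is linear in $\eta$, so $h_n$ is optimal among all the $h_\eta$.

Given $g\in\mathcal M_{b_n}$, put $\eta_i=g(i/n)$. Replacing $g$ by $h_\eta$ does not increase $s_\pm$. It does not change $\int g'F_n$, because $F_n$ is constant between grid points. ∎

We say that instances $(b_n,F_n,\lambda^n_\pm)$ *converge* to $(b,F,\lambda)$ if $F$ is the restriction of a continuous function on $[0,1]$, and

$$b_n\to b\in(0,1),\qquad \|F_n-F\|_\infty\to0,\qquad \lambda^n_\pm\to\lambda<\infty.$$

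The limit is an instance with both weights equal to $\lambda$.

The constant in (1) is $\mu/\sigma$. When $\lambda<\infty$, Donsker's theorem, the law of large numbers and Skorokhod's representation theorem let us place the instances (5) on one probability space so that they converge almost surely to $(b,W,\lambda)$. We always use this coupling.

### 2.2 Convergence of template functions

We need a way to restore symmetry after modifying a function. Piecewise constructions for this purpose appear in [6] and, for dual-feasible functions, in [8]. The following formula is better suited to our use, because it also controls derivatives. Put $q(u)=\frac12(1-u)_+^2$ and

$$R_bg(x)=\tfrac12+q(g(b-x))-q(g(x)).$$

**Lemma 5** *Let $g\ge0$ be Lipschitz and sub-additive, with $g(0)=0$ and $g(b)=1$. Then $R_bg\in\mathcal M_b$ and $s_\pm(R_bg)\le s_\pm(g)$. If $g\in\mathcal M_b$, then $R_bg=g$.*

**Proof.** Symmetry, the value at $0$ and the last assertion follow by substitution.

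Let $x_1+x_2+x_3\equiv b$ and $u_i=g(x_i)$. Since $q$ is non-increasing and $g$ is sub-additive,

$$\sum_iR_bg(x_i)\ge\tfrac32+\sum_{j<k}q(u_j+u_k)-\sum_iq(u_i).$$

On $[0,\infty)$ the function $q''=\mathbf 1_{[0,1]}$ is non-increasing. Hence

$$q(u_1+u_2+u_3)-\sum_{j<k}q(u_j+u_k)+\sum_iq(u_i)-q(0)=\int_0^{u_1}\!\!\int_0^{u_2}\big(q''(s+t+u_3)-q''(s+t)\big)\,dt\,ds\le0.$$

As $q\ge0$ and $q(0)=1/2$, inequality (2) follows. Finally,

$$(R_bg)'(x)=(1-g(x))_+\,g'(x)+(1-g(b-x))_+\,g'(b-x).\tag{6}$$

The two weights sum to at most $1$, because $g\ge0$ and $g(x)+g(b-x)\ge1$. This proves the slope bounds. ∎

**Lemma 6** *Suppose that instances converge to $(b,F,\lambda)$, and let $h_n$ be minimizers. Then $\limsup J_n(h_n)\le\inf_{\mathcal M_b}J$. If $\lambda>0$, then $s_\pm(h_n)$ are bounded, and every subsequence of $(h_n)$ has a further subsequence converging uniformly to a minimizer of $J$.*

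**Proof.** By (4), if $g_n\to g$ uniformly with bounded slopes and $g_n(0)=0$, then $\int g_n'F_n\to\int g'F$.

For $h\in\mathcal M_b$, the functions $g_n=R_{b_n}(h/h(b_n))$ belong to $\mathcal M_{b_n}$ for large $n$. They converge uniformly to $h$ and satisfy $s_\pm(g_n)\le s_\pm(h)/h(b_n)$. This proves the first assertion.

If $\lambda>0$, fix $G\in C^1[0,1]$ such that, for large $n$,

$$\|F_n-G\|_\infty\le\lambda/48,\qquad\lambda/2\le\lambda^n_\pm\le2\lambda.\tag{7}$$

By (4), $J_n(h_n)\ge\frac\lambda4\big(s_+(h_n)+s_-(h_n)\big)-\|G'\|_1$. The slopes are therefore bounded, and the Arzelà–Ascoli theorem applies. Any limit lies in $\mathcal M_b$. It is a minimizer because $s_\pm$ are lower semicontinuous under uniform convergence. ∎

**Proposition 7** *Let $0<\lambda<\infty$. Almost surely the instance $(b,W,\lambda)$ has a unique minimizer $H$, and $h_n\to H$ uniformly.*

**Proof.** By Lemma 6, only uniqueness remains. Fix a continuous $\varphi$, and let

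$$V(t)=\inf_{h\in\mathcal M_b}\Big\{J(h)+t\int_0^1h\varphi\Big\}.$$

This is the optimal value for the path $W+t\int_0^{\cdot}\varphi$. It is finite and concave in $t$, so it is differentiable outside a countable set. By Fubini's theorem, it is almost surely differentiable at some fixed $t$. By the Cameron–Martin theorem, the same holds at $t=0$.

Every minimizer then satisfies $\int h\varphi=V'(0)$. Now let $\varphi$ range over a countable dense set. ∎

### 2.3 On the probability of hitting the GMIC

Let $\mathcal K$ be the set of Lipschitz, non-decreasing, super-additive functions $M$ on $[0,1]$ with $M(0)=0$ and $M(x)+M(1-x)=1$. Define

$$Z(G)=\sup_{M\in\mathcal K}\int_0^1(1-M')\,G.$$

The functional $Z$ is convex and ignores additive constants. It satisfies $Z(0)=0$ and $|Z(G_1)-Z(G_2)|\le2\|G_1-G_2\|_\infty$.

The correspondence between $\mathcal K$ and $\mathcal M_b$ in the next proof is the tilting of knapsack inequalities from [1]; see [18] for the version with functions.

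**Lemma 8** *For an instance, let $F^+(x)=F(bx)$ and $F^-(x)=-F(1-(1-b)x)$ for $0<x<1$. If*

$$Z(F^+)<\lambda_+/b\quad\text{and}\quad Z(F^-)<\lambda_-/(1-b),\tag{8}$$

*then $f^b$ is the only minimizer. If either inequality is strictly reversed, then $f^b$ is not a minimizer.*

**Proof.** For $h\in\mathcal M_b$, put $a_+=bs_+(h)-1\ge0$ and $a_-=(1-b)s_-(h)-1\ge0$. The defining properties of $h$ give $M_\pm\in\mathcal K$ with

$$h(bx)=x+a_+(x-M_+(x)),\qquad h(1-(1-b)x)=x+a_-(x-M_-(x))\qquad(0\le x\le1).$$

Consequently

$$J(h)-J(f^b)=a_+\Big[\frac{\lambda_+}b-\int_0^1(1-M_+')F^+\Big]+a_-\Big[\frac{\lambda_-}{1-b}-\int_0^1(1-M_-')F^-\Big].$$

This proves the first assertion.

Conversely, suppose that $\int(1-M')F^+>\lambda_+/b$ for some $M\in\mathcal K$. Let $p(bx)=x-M(x)$ for $0\le x\le 1$, and let $p=0$ on $[b,1]$.

The slack of $f^b$ in (2) is continuous, non-negative and piecewise linear. It is therefore at least a positive multiple of the distance to its zero set. That set consists of the triples in $[0,b]$ with sum $b$ and the triples in $[b-1,0]$ with sum $b-1$, modulo $1$. On these triples $p(x)+p(y)+p(z)\ge0$.

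Since $p$ is Lipschitz, $f^b+ap\in\mathcal M_b$ for small $a>0$. Its slopes satisfy $s_+\le(1+a)/b$ and $s_-=1/(1-b)$, so its objective value is below $J(f^b)$. The other inequality is treated in the same way. ∎

Let $\Phi(z)=\mathcal P(Z(W)\le z)$, and define

$$\Psi(b,\lambda)=\Phi\big(\lambda b^{-3/2}\big)\,\Phi\big(\lambda(1-b)^{-3/2}\big)\quad(0<\lambda<\infty),\qquad\Psi(b,0)=0,\quad\Psi(b,\infty)=1.$$

**Proposition 9** *Let $0<\lambda<\infty$. Then $\mathcal P(H=f^b)=\Psi(b,\lambda)\in(0,1)$. Almost surely, for all large $n$, we have $h_n=f^{b_n}$ if and only if $H=f^b$.*

**Proof.** Since $Z(W)\le2\|W\|_\infty$, we have $\Phi>0$ on $(0,\infty)$. Wiener measure is log-concave [7] and $Z$ is convex. Thus $\Phi$ is log-concave, and hence continuous on $(0,\infty)$.

Also $\Phi<1$. Indeed, $\mathcal K$ contains the function rising linearly from $0$ to $1$ on $[1/3,2/3]$, so $Z(W)$ is at least a non-degenerate normal variable.

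Up to additive constants, $W^+$ and $W^-$ are independent Brownian motions multiplied by $\sqrt b$ and $\sqrt{1-b}$. So (8) has probability $\Psi(b,\lambda)$, and equality in either condition has probability zero. Finally, $F_n^\pm\to W^\pm$ uniformly. Apply Lemma 8 to the instances (5) and to their limit. ∎

## 3 Properties of optimal functions

### 3.1 Optimality conditions

The results of this subsection are deterministic. We write $s_\pm$ for $s_\pm(h)$.

**Definition 10** *A function $h\in\mathcal M_b$ is $\varepsilon$-straight if $h(u)=s_+u$ and $h(-u)=s_-u$ for $0\le u\le2\varepsilon$.*

By symmetry, such a function is also linear within $2\varepsilon$ on each side of $b$. Moreover $2\varepsilon\le\|b\|$.

**Lemma 11** *Suppose that instances converge to $(b,F,\lambda)$ with $\lambda>0$, and let $h_n$ be minimizers. There is an $\varepsilon>0$ such that $h_n$ is $\varepsilon$-straight for all large $n$. Each minimizer of the limit instance is also $\varepsilon$-straight for some $\varepsilon>0$.*

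**Proof.** The last assertion is the case of a constant sequence.

Let $L\ge1$ bound all $s_\pm(h_n)$, and take $G$ and $n$ as in (7). Choose $0<\varepsilon\le1/L$ with

$$4\varepsilon\|G'\|_1+8\lambda L\varepsilon<\lambda/4.$$

Write $h=h_n$. We show that $h(\varepsilon)=s_+\varepsilon$, which forces $h$ to be linear on $[0,\varepsilon]$. The negative side is analogous, and halving $\varepsilon$ then proves the lemma.

Suppose that $h(\varepsilon)<s_+\varepsilon$. The function $s_+u-h(u)$ is non-decreasing and $h$ is bounded. So there is a $\delta\in(0,1/2]$ with $h(u)\le(s_+-\delta)u$ for all $u\ge\varepsilon$. It follows that $h(u)\le(s_+-\delta)u+\delta\varepsilon$ for all $u\ge0$. Define

$$g(x)=\min_{u\ge0}\{h(x-u)+(s_+-\delta)u\}.$$

This function is non-negative and sub-additive, with $g(0)=0$ and

$$h-\delta\varepsilon\le g\le h,\qquad s_+(g)\le s_+-\delta,\qquad s_-(g)\le s_-.$$

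Where $g<h$, the minimum is attained at some $u>0$, so $g$ has left derivative $s_+-\delta$. Where $g=h$, the derivatives agree almost everywhere. Thus $g'-h'\ge-\delta$. Since $g'-h'$ has integral zero, $\|g'-h'\|_1\le2\delta$.

Let $\hat g=g/g(b_n)$. As $1\le1/g(b_n)\le1+2\delta\varepsilon$, we have $\|\hat g-h\|_\infty\le2\delta\varepsilon$ and $\|\hat g'-h'\|_1\le4\delta$. Put $h^*=R_{b_n}\hat g\in\mathcal M_{b_n}$. Using $h=R_{b_n}h$, Lemma 5 and (6), we obtain

$$\|h^*-h\|_\infty\le4\delta\varepsilon,\qquad\|(h^*-h)'\|_1\le2(4\delta+2L\delta\varepsilon)\le12\delta,$$

$$s_+(h^*)\le s_+-\delta+2L\delta\varepsilon,\qquad s_-(h^*)\le s_-+2L\delta\varepsilon.$$

Now (4) and (7) give

$$J_n(h^*)-J_n(h)\le\delta\big(\lambda/4+4\varepsilon\|G'\|_1-\lambda/2+8\lambda L\varepsilon\big)<0,$$

a contradiction. ∎

Straightness is useful because of the following observation.

$(*)$ Let $g$ be symmetric, with slopes in $[-s_-,s_+]$. If $g(x)=\max\{s_+x,-s_-x\}$, then $g$ satisfies (2) on every triple containing $x$.

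Indeed, the slope bounds give $g(x+y)\le g(x)+g(y)$ for all $y$.

Let $D(h)$ be the set of points having no neighborhood on which $h$ is linear with slope $s_+$. Define $U(h)$ in the same way with slope $-s_-$, and put $N(h)=D(h)\cap U(h)$. Outside the closed set $N(h)$, the function $h$ is locally linear with one of its two extreme slopes. We regard these sets modulo $1$.

A *quarter* is one of the four open intervals into which $b/2$, $b$ and $(1+b)/2$ divide $(0,1)$. A quarter $Q$ is disjoint from $b-Q$. Put

$$B(x)=F(x)+F(b-x),\qquad\tilde p(x)=p(x)-p(b-x).$$

Call a Lipschitz function $p$ *admissible* if $-c(s_-+h')\le p'\le c(s_+-h')$ almost everywhere, for some $c>0$. Since $h'(b-x)=h'(x)$, the function $\tilde p$ is then admissible as well. For small $\tau>0$, the function $h+\tau\tilde p$ is symmetric, has slopes in $[-s_-,s_+]$, and satisfies

$$J(h+\tau\tilde p)-J(h)\le-\tau\int_0^1p'B.\tag{9}$$

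Let $x<y<x+1$, with $x\in D(h)$ and $y\in U(h)$. An *upward bump* from $x$ to $y$ is constructed as follows. It rises from $0$ to $1$ on a small neighborhood of $x$, with derivative proportional to $s_+-h'$. It returns to $0$ on a small neighborhood of $y$, with derivative proportional to $-(s_-+h')$. Elsewhere it is constant.

Such a bump $p$ is admissible. If $B$ is continuous at $x$ and $y$, then $-\int p'B\to B(y)-B(x)$ as the neighborhoods shrink. For $x\in U(h)$ and $y\in D(h)$ there is similarly a *downward bump*, with values in $[-1,0]$ and limit $B(x)-B(y)$.

**Lemma 12** *Let $h$ be an $\varepsilon$-straight minimizer, and let $h_0=R_b\min\{1,\|\cdot\|/\varepsilon\}$. Let $x_1<y_1<\dots<x_k<y_k$ be points of $N(h)$ in one quarter, at which $B$ is continuous. Then*

$$\sum_i|B(y_i)-B(x_i)|\le6\,(J(h_0)-J(h)).$$

**Proof.** Let $p$ be a sum of bumps from $x_i$ to $y_i$ with disjoint supports. Direct each bump so that its limiting contribution to $-\int p'B$ is $-|B(y_i)-B(x_i)|$. The given points are at distance at least $2\varepsilon$ from $0$ and $b$, so we may assume that $\tilde p=0$ on $[-\varepsilon,\varepsilon]$. For small $\tau>0$, put

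$$g=h+\tau\tilde p,\qquad g^*=\frac{g+6\tau h_0}{1+6\tau}.$$

If a triple has a member within $\varepsilon$ of $0$, then $g$ satisfies (2) by $(*)$, and so does $g^*$. On any other triple, the values of $g$ sum to at least $1-3\tau$, and each value of $h_0$ is at least $1/2$. Again $g^*$ satisfies (2).

Thus $g^*\in\mathcal M_b$. Optimality of $h$ and convexity of $J$ give $J(g)-J(h)\ge-6\tau(J(h_0)-J(h))$. Combine this with (9), divide by $\tau$, and shrink the neighborhoods. ∎

Call $x$ *free* if $h(y)+h(x-y)>h(x)$ whenever $\|y\|\ge\varepsilon$ and $\|x-y\|\ge\varepsilon$. A *window* is a compact interval of free points inside a quarter, at distance more than $\varepsilon$ from $0$ and $b$.

By compactness, the free points form an open set, and on a window the defining inequalities have a uniform positive slack. A window therefore remains a window under small uniform changes of $h$ and small changes of $b$.

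**Lemma 13** *Let $h$ be an $\varepsilon$-straight minimizer. Let $x<y$ be interior points of a window at which $B$ is continuous. If $x\in D(h)$ and $y\in U(h)$, then $B(x)\le B(y)$.*

**Proof.** Let $p$ be an upward bump from $x$ to $y$ supported in the window $I$. We check (2) for $g=h+\tau\tilde p$ with $\tau$ small.

Triples with a member within $\varepsilon$ of $0$ are covered by $(*)$. Outside $b-I$ we have $g\ge h$. Each remaining triple has a member in $b-I$, so its other two members sum to a point of $I$, and $h$ has uniform positive slack on it.

Hence $g\in\mathcal M_b$, and (9) gives the result. ∎

We next show how to find windows. Call $x$ a *valley* if $h(x+u)=h(x)+h(u)$ for all small $|u|$.

**Lemma 14** *Suppose that $h\in\mathcal M_b$ is $\varepsilon$-straight, vanishes only on $\mathbb Z$, and is constant on no interval. Let $S$ be either the set of its non-integer local minimum points or the set of its non-integer valleys. If $S\neq\emptyset$, then $S$ contains an interior point of a window.*

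**Proof.** Suppose that $x\in S$ and $h(x)=h(y)+h(x-y)$, with $y$ and $x-y$ not integers. Sub-additivity gives

$$h(x+u)-h(x)\le h(y+u)-h(y)\le h(u).$$

Hence $y\in S$, and likewise $x-y\in S$.

Points of $S$ are local minimum points, so they are at distance at least $2\varepsilon$ from $0$ and $b$. In particular, $c=\inf_Sh>0$. By the preceding paragraph, any $x\in S$ with $h(x)<2c$ is free.

Finally, $x$ is neither $b/2$ nor $(1+b)/2$. At these points $h(x+u)+h(x-u)=2h(x)$, so a local minimum would make $h$ locally constant. ∎

### 3.2 The limiting facet

For $F=W$, the increments of $B$ on each quarter are those of a Brownian motion multiplied by $\sqrt2$. Theorem 3 therefore applies to $B$ on each quarter. A *breakpoint* of a function is a point having no neighborhood on which the function is linear.

**Theorem 15** *Let $0<b<1$ and $0<\lambda<\infty$. Let $H$ be the minimizer over $\mathcal M_b$ of*

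$$-\int_0^1h'W+\lambda\big(s_+(h)+s_-(h)\big).$$

*(i) Almost surely $H$ is a facet of the infinite group problem. Its breakpoints form a closed set of Hausdorff dimension at most $1/2$, and elsewhere its slope is $s_+(H)$ or $-s_-(H)$.*

*(ii) Almost surely, either $H=f^b$, or the breakpoints other than $0$ and $b$ form a Cantor set.*

*(iii) $\mathcal P(H=f^b)=\Psi(b,\lambda)\in(0,1)$, and $\mathcal P(H=h)=0$ for every $h\neq f^b$.*

*(iv) With positive probability, the set of breakpoints has dimension exactly $1/2$.*

**Proof.** By Lemma 11, $H$ is $\varepsilon$-straight for all small $\varepsilon$. Write $N=N(H)$.

*Step 1: two slopes.* Apply Lemma 12 separately to the odd and the even consecutive pairs of an increasing sequence. This shows that $B$ has finite variation on the part of $N$ in each quarter. By Theorem 3(ii), $N$ has dimension at most $1/2$.

In particular $N$ is null, and so it is exactly the set of breakpoints. Since $H$ is Lipschitz, every neighborhood of a point of $N$ contains an interval of slope $s_+$ and an interval of slope $-s_-$.

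*Step 2: $H$ is a facet.* We argue as in the two-slope theorem [14] and in [3]. Let $g$ be a minimal valid function that is additive wherever $H$ is. It is bounded, and additive on pairs $u,v\ge0$ with $u+v\le2\varepsilon$. So it is linear on $[0,2\varepsilon]$, say with slope $\alpha$. Similarly it has a constant slope $-\beta$ on $[-2\varepsilon,0]$. Sub-additivity now makes $g$ Lipschitz.

On an interval where $H$ has slope $s_+$, we have $H(x+u)=H(x)+H(u)$ for small $u\ge0$. Hence $g$ has slope $\alpha$ there. Likewise $g$ has slope $-\beta$ where $H$ has slope $-s_-$.

These intervals have full measure, and $\int g'=\int H'=0$. Thus $(\alpha,\beta)$ is proportional to $(s_+,s_-)$, and $g$ is a multiple of $H$. As $g(b)=1$, we get $g=H$. The Facet Theorem completes the proof of (i).

*Step 3: $H$ vanishes only on $\mathbb Z$.* The zeros of $H$ modulo $1$ form a closed subsemigroup of the circle, and hence a closed subgroup. It is proper, so the zero set is $\frac1t\mathbb Z$ for some integer $t\ge1$. By sub-additivity, $H$ has period $1/t$. Also $tb\notin\mathbb Z$, since $H(b)=1$.

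Suppose that $t\ge2$. Take a small $\rho>0$ and $-\rho<u<0<v<\rho$. Let $p_0$ be an upward bump from $u$ to $v$ supported in $(-\rho,\rho)$, and put

$$p(x)=\sum_{k=1}^{t-1}p_0(x-k/t),\qquad g=H+\tau\tilde p.$$

Then $p$ is admissible and $g(0)=0$. We claim that $g\in\mathcal M_b$ if $\rho$, and then $\tau$, are small enough.

A triple violating (2) must have a member at which $H$ was lowered. Write it as $z=b-k/t-w$, with $1\le k<t$ and $|w|<\rho$. The other two members satisfy $H(x)+H(y)<H(w)+3\tau=O(\rho)$. Hence

$$x=i/t+u',\qquad y=j/t+v',\qquad u',v'=O(\rho),\qquad i+j\equiv k\ (\mathrm{mod}\ t),\qquad u'+v'=w.$$

We may assume that $j\not\equiv0$. Then $g(y)=g(k/t+v')$, and the slope bounds give

$$g(x)\ge H(u')\ge g(k/t+w)-g(k/t+v').$$

Thus $g(x)+g(y)\ge g(k/t+w)=1-g(z)$, which proves the claim.

Put $B_t(u)=\sum_{k=1}^{t-1}B(k/t+u)$. By (9), $B_t(u)\le B_t(v)$. Letting $u\uparrow0$ gives $B_t(v)\ge B_t(0)$ for all small $v>0$.

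The $2(t-1)$ points $k/t$ and $b-k/t$ are distinct and non-zero modulo $1$. So $B_t(v)-B_t(0)$ is a multiple of a Brownian motion for small $v$, and almost surely it takes negative values arbitrarily close to $0$. There are only countably many $t$, and therefore $t=1$ almost surely.

*Step 4: the Cantor set.* Lemma 14 now applies to $H$. If there were a non-integer valley, there would be one, say $x$, in the interior of a window. Nearby points $u\le x$ lie in $D(H)$, and nearby points $v\ge x$ lie in $U(H)$. Lemma 13 would give $B(u)\le B(x)\le B(v)$, contrary to Theorem 3(i).

If $x$ is an isolated point of $N$, then either $x$ or $b-x$ is a valley. So the only isolated points of $N$ are $0$ and $b$. The set $N\setminus\{0,b\}$ is thus compact, perfect and null. It is empty only when $H=f^b$. This proves (ii).

If $H\neq f^b$, Step 1 now gives a decreasing interval to the left of an increasing one in $(0,1)$. There is a local minimum between them. By Lemma 14, almost surely:

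$(**)$ If $H\ne f^b$, then for every small $\varepsilon$ some window has a local minimum point of $H$ in its interior.

*Step 5: atoms.* The first part of (iii) is Proposition 9. Suppose that $\mathcal P(H=h)>0$ for a fixed $h\neq f^b$. Then $h$ has a point $x$ as in $(**)$. We have $x\in D(h)$, and there are points $y_k\downarrow x$ in $U(h)$.

These points are deterministic. By Lemma 13, with positive probability $B(y_k)\ge B(x)$ for all large $k$. But the event that $B(y_k)<B(x)$ infinitely often has probability at least $1/2$, and hence probability $1$ by Blumenthal's zero-one law. This contradiction proves (iii).

*Step 6: an explicit solution.* Fix a small $\rho>0$. Define $c$, and then $c'$, by

$$\int_0^b(B-c)_+=2\lambda,\qquad\int_0^b(c-B)_++\int_b^1(c'-B)=2\lambda.$$

Consider the event that $B<c'$ on $(b,1)$ and that $E=\{x\in(0,b):B(x)<c\}$ is a non-empty subset of $(b/2-\rho,\,b/2+\rho)$.

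This event has positive probability. To see this, take a path that is zero except for a sufficiently narrow downward spike of depth $2\lambda/b$ at $b/2$. For all uniformly close paths, the numbers $c$, $c'$ and $B(b/2)$ are close to $-2\lambda/b$, $2\lambda/(1-b)$ and $-4\lambda/b$, while $B$ is close to $0$ away from the spike. So the event occurs.

On this event, define $h$ by $h(0)=0$, slope $-1/(1-b)$ on $E\cup(b,1)$, and the constant slope on $(0,b)\setminus E$ that gives $h(b)=1$. This function is symmetric, since $E=b-E$. Triples with a member in $[b-1,\,b/2-\rho]$ satisfy (2) by $(*)$. The others satisfy it because $h\ge1/3$ on $[b/2-\rho,\,b]$ for small $\rho$. So $h\in\mathcal M_b$.

For any $g\in\mathcal M_b$, symmetry gives $\int g'W=\frac12\int g'B$. Therefore

$$2J(g)+c-c'=\int_0^b(s_+(g)-g')(B-c)_++\int_0^b(s_-(g)+g')(c-B)_++\int_b^1(s_-(g)+g')(c'-B).$$

The right-hand side is non-negative, and it vanishes for $g=h$. Thus $H=h$.

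Every point of $B^{-1}(c)\cap(0,b/2)$ is then a breakpoint, except possibly for the countably many local extrema of $B$. Since $B$ takes values on both sides of $c$ on this quarter, Theorem 3(iii) gives (iv). ∎

## 4 Important facets of $P(n,r,m)$

Convergence to $H$ does not by itself bound the share of a growing family of facets. For this we apply Lemma 13 to $h_n$ and use a simple random walk estimate.

**Lemma 16** *Let $S(t)$ be a sum of $t$ independent copies of $d_1-d_2$. If $t_1$ exceeds an absolute constant and $t_{\nu+1}\ge16t_\nu$ for all $\nu$, then*

$$\mathcal P\big(S(t_1)\ge0,\dots,S(t_\ell)\ge0\big)\le(7/8)^\ell.$$

**Proof.** Put $Y_0=0$ and $Y_\nu=S(t_\nu)/(\sigma\sqrt{2t_\nu})$. Then $Y_\nu=aY_{\nu-1}+\xi$ with $0\le a\le1/4$. Here $\xi$ is symmetric, independent of the past, and has variance in $[15/16,1]$. By the central limit theorem, $\mathcal P(\xi<-1/2)\ge1/4$ when $t_1$ is large.

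For $y\ge0$ we therefore have $\mathcal P(ay+\xi\ge0)\le3/4+ay/2$ and $E(ay+\xi)_+\le ay+1/2$. Hence

$$E\big[(1+Y_\nu/4)\mathbf 1_{Y_\nu\ge0}\mid Y_{\nu-1}=y\big]\le\tfrac78+\tfrac34ay\le\tfrac78(1+y/4).$$

The result follows by induction. ∎

**Theorem 17** *Consider the shooting experiment on $P(n,r,m)$ under assumption (1).*

*(i) The probability of hitting the GMIC tends to $\Psi(b,\lambda)$.*

*(ii) The largest hit probability of any other facet tends to $0$.*

*(iii) Let $\lambda>0$ and fix $A$. For each $n$, let $\mathcal F_n$ be a non-random set of at most $n^A$ facets that excludes the GMIC. Then the probability of hitting $\mathcal F_n$ tends to $0$.*

*(iv) Let $\lambda>0$, and let $\eta$ be the facet hit. The fraction of indices $i$ with $\eta_{i+1}-\eta_i\notin\{\eta_1,-\eta_{n-1}\}$ tends to $0$ in probability.*

**Proof.** *Case 1: $\lambda=\infty$.* The variables $Z(F_n^\pm)\le2\|F_n\|_\infty$ are bounded in probability, while $\lambda^n_\pm\to\infty$ in probability. By Lemma 8, the GMIC is hit with probability tending to $1$. All four assertions follow.

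*Case 2: $\lambda=0$.* Fix a compact interval $I$ in a quarter. Let $\varphi$ be a Lipschitz function supported in $I$ modulo $1$, with values in $[0,1/2]$. For large $K$, put

$$g_0(x)=\min\{K\|x\|,1\},\qquad g(x)=\min\{K\|x\|,1-\varphi(x)\}.$$

The function $g$ is sub-additive. This is because it is $K$-Lipschitz and at most $1$, and at each point it either equals $K\|x\|$ or is at least $1/2$.

With $p=\varphi^2/2$ we have $R_bg=R_bg_0-\tilde p$ and $\|(R_bg_0)'\|_1\le2$. Therefore

$$J(R_bg)\le2\|W\|_\infty+\int_0^1p'B.$$

Let $2\varphi$ approximate the indicator of a finite union of intervals $[x_i,y_i]$. The last integral then approaches $-\frac18\sum_i(B(y_i)-B(x_i))$. Since $B$ has infinite variation on $I$, we get $\inf J=-\infty$. By Lemma 6, $J_n(h_n)\to-\infty$ almost surely.

For a fixed facet $\eta$, we have $J_n(h_\eta)\ge\sum_i\eta_i(d_i-\mu)/(\sigma\sqrt n)$. The right-hand side has mean $0$ and variance at most $1$. So every facet has hit probability at most $\mathcal P(J_n(h_n)>-T)+T^{-2}$, for every $T>0$. This proves (i) and (ii).

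*Case 3: $0<\lambda<\infty$.* Part (i) follows from Proposition 9, and (ii) follows from (iii). By Lemma 11, we may choose a random $\varepsilon$ for which $H$, and $h_n$ for all large $n$, are $\varepsilon$-straight. Let $B_n$ be the function $B$ of the instance (5). It is constant on each open grid interval, and it converges to $B$ uniformly on compact subsets of each quarter.

*Proof of (iv).* Let $X_n$ be the union of the closed grid intervals on which $h_n$ has neither extreme slope. The midpoints of these intervals lie in $N(h_n)$.

Suppose that $X_n$ has measure at least $\delta>0$ along a subsequence. A further subsequence converges in the Hausdorff metric to a compact set $X$ of measure at least $\delta$. The bounds of Lemma 12 for the functions $h_n$ are uniform in $n$, since all slopes involved are bounded. Passing to the limit, we find that $B$ has finite variation on the part of $X$ in each quarter. By Theorem 3(ii), this has probability zero.

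*Proof of (iii).* Fix $\delta>0$. By Lemma 6, there is an integer $L\ge1$ with $\mathcal P(s_+(h_n)>L)\le\delta$ for all large $n$. Put

$$C=L+1,\qquad\ell=\Big\lfloor\frac{\log n}{3\log(16C)}\Big\rfloor.$$

Fix an integer $k$ such that $(7/8)^{k\ell}\le n^{-A-1}$ for all large $n$.

A *pattern* consists of a rational $\theta>0$ and $k$ disjoint intervals $[\alpha_j,\beta_j]$ with rational ends, all in one quarter. A facet $\eta$ *fits* the pattern if $n\eta_1\le L$ and, for each $j$, the leftmost minimum point of $h_\eta$ on $[\alpha_j,\beta_j]$ lies in $(\alpha_j,\beta_j-\theta)$. That point is then a grid point $i_j/n$.

Fix a pattern and a facet $\eta$ that fits it. For every integer $l\ge1$ with $Cl\le\theta n$, there is an integer $t\in[l,Cl]$ with

$$\eta_{i_j+t}-\eta_{i_j+t-1}>-\eta_{n-1}.\tag{10}$$

Otherwise, since $n\eta_{n-1}\ge1$, we would have

$$n(\eta_{i_j+Cl}-\eta_{i_j})\le(l-1)L-(Cl-l+1)<0,$$

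contrary to the choice of $i_j$.

For $1\le\nu\le\ell$, let $t_{j,\nu}$ be the least such $t$ for $l=\lceil\sqrt n\,\rceil(16C)^{\nu-1}$. These values of $l$ are allowed when $n$ is large. Let $\mathcal A(\eta)$ be the event

$$\sum_{i=i_j}^{i_j+t_{j,\nu}-1}(d_i-d_{r-i})\ge0\qquad\text{for all }j\le k,\ \nu\le\ell,\tag{11}$$

with indices taken modulo $n$. For large $n$, the $k$ intervals and their reflections under $x\mapsto b_n-x$ are pairwise disjoint. So (11) concerns $k$ independent walks, observed at times determined by $\eta$ and the pattern. Lemma 16 gives

$$\mathcal P(\mathcal A(\eta))\le n^{-A-1}.\tag{12}$$

We claim that, almost surely on $\{H\ne f^b\}$, some pattern has the following property. For all large $n$ with $s_+(h_n)\le L$, the facet $\eta$ that is hit fits the pattern, and $\mathcal A(\eta)$ occurs.

Take a window $I$ as in $(**)$. Its interior contains a breakpoint, and hence infinitely many by Theorem 15(ii). Near each of them $H$ has both increasing and decreasing intervals. We can therefore choose rational points $\alpha_1<\beta_1<\dots<\alpha_k<\beta_k$ in the interior of $I$, with $H$ decreasing near each $\alpha_j$ and increasing near each $\beta_j$.

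For small $\theta$, the values of $H$ at $\alpha_j$ and on $[\beta_j-\theta,\beta_j]$ strictly exceed its minimum on $[\alpha_j,\beta_j]$. Since $h_n\to H$ uniformly, the facet hit fits this pattern for all large $n$ with $s_+(h_n)\le L$. Moreover, $I$ is eventually a window for $h_n$.

The point $x=(i_j-\frac12)/n$ lies in $D(h_n)$. By (10), the point $y=(i_j+t_{j,\nu}-\frac12)/n$ lies in $U(h_n)$. The sum in (11) equals $\sigma\sqrt n\,(B_n(y)-B_n(x))$, which is non-negative by Lemma 13. This proves the claim.

There are countably many patterns. Hence some finite set $\Pi$ of patterns, together with a single lower bound on $n$, serves in the claim outside an event of probability $\delta$. By (12), for large $n$ the probability of hitting $\mathcal F_n$ is at most

$$2\delta+\mathcal P\big(H=f^b,\ h_n\ne f^{b_n}\big)+|\Pi|\,n^A\,n^{-A-1}.$$

The middle term tends to $0$ by Proposition 9. As $\delta$ is arbitrary, (iii) follows. ∎

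By passing to subsequences, part (ii) holds for every sequence $m=m(n)$. Likewise, parts (iii) and (iv) hold whenever $\liminf m/\sqrt n>0$.

There are $O(n^2)$ scaled MIR and scaled two-step MIR facets [10], so (iii) applies to those other than the GMIC. It also applies to the other facets with at most $k$ breakpoints, for any fixed $k$. Once its breakpoints are chosen, such a facet is a vertex of a section of $\Gamma(n,r)$ of dimension at most $k$. There are thus only $n^{O(k)}$ of them.

The same limit arises without a master polyhedron, for rows with uniformly distributed coefficients as considered in [9, 10].

**Corollary 18** *Fix $b\in(0,1)$, and let $a_1,\dots,a_n$ be independent and uniform on $[0,1)$. Independently, let the $n+2m$ coordinates of a point $(w,v^+,v^-)$ be i.i.d. and positive, with mean $\bar\mu$ and second moment $\omega^2<\infty$. Suppose that $\bar\mu m/(\omega\sqrt n)\to\lambda\in(0,\infty)$. Let $g_n$ be a measurable choice of a function in $\mathcal M_b$ that minimizes the left-hand side of (3) at this point. Then $g_n\to H$ in distribution in the uniform norm, and $\mathcal P(g_n=f^b)\to\Psi(b,\lambda)$.*

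**Proof.** A minimizer exists by the Arzelà–Ascoli theorem. Every $h\in\mathcal M_b$ has integral $1/2$. So the left-hand side of (3) equals $\frac12\sum_jw_j+\omega\sqrt n\,J_n(h)$ for the instance

$$F_n(x)=\frac1{\omega\sqrt n}\sum_jw_j(\mathbf 1_{a_j\le x}-x),\qquad\lambda^n_\pm=\frac1{\omega\sqrt n}\sum_jv_j^\pm.$$

By the central limit theorem for weighted empirical processes [22], $F_n$ converges in distribution to $W(x)-xW(1)$. The linear term changes $J$ only by a constant on $\mathcal M_b$, so the limiting minimizer is $H$. It does not affect (8), since $\int_0^1(1-M')x\,dx=0$ for $M\in\mathcal K$. The proofs of Propositions 7 and 9 now apply. ∎

## 5 Concluding Remarks

A vanishing fraction of continuous variables is enough to decide the shooting experiment. Once their number is large compared with $\sqrt n$, the GMIC absorbs almost every shot. At the threshold, the other shots go to functions that have two slopes in the limit but increasingly many pieces, and no polynomial list of facets captures a positive share of them. This is consistent with the difficulty of improving on the GMIC reported in [11]. Our results concern random directions, however, and the points produced by a cutting plane algorithm need not behave like them.

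We leave two questions open. The first is whether the breakpoints of $H$ have dimension exactly $1/2$ almost surely on $\{H\ne f^b\}$; we proved the upper bound almost surely, and equality with positive probability. The second is whether Theorem 17(iii) also holds throughout the range $m=o(\sqrt n)$.
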